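# Identification of causal intervention effects under contagion and unmeasured confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who can infect one another usually share unrecorded risk factors, so infections cluster even when nothing is transmitted. Existing nonparametric identification theorems for contagion, susceptibility and infectiousness effects require all such factors to be measured. In this paper, we allow an unmeasured confounder with $K$ classes. It may affect treatment uptake, and may act in any way on external infection, transmission and vaccine efficacy. We determine how many classes can be tolerated. If an exposure history leaves $b$ other cluster members uninfected, the exposure-controlled potential infection outcome is identified for almost every model when $K\le 2^b$, and for almost no model when $K>2^b$. Identification comes from the treatments of these uninfected bystanders, which carry information about the confounder but cannot affect anyone else's risk. We also give explicit conditions that need no genericity, identify all exposure histories under pairwise transmission, and derive a closed formula for two-person partnerships. The known identification formulas are the case $K=1$.

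## 1 Introduction

When two members of a household are infected in quick succession, one may have infected the other, or both may live where the risk of infection is high. A vaccine trial must tell these explanations apart if it is to measure effects on susceptibility and infectiousness. Randomizing the vaccine does not settle the matter, because nobody randomizes the infection times of a subject's contacts.

Halloran and Struchiner [12] formulated vaccine effects that hold exposure to infection fixed. VanderWeele et al. [21] identified contagion and infectiousness effects in partnerships with one-way transmission. Cai, Loh and Crawford [6] allowed transmission in both directions. Their main theorem identifies a subject's infection risk when both treatments and the partner's infection time are set by intervention. Cai, Kenah and Crawford [5] extended it to clusters of any size. Both theorems leave the transmission dynamics unrestricted, and both assume that measured covariates remove all confounding.

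That assumption is difficult to weaken. Contagion and shared traits are generally confounded [17], and the first infection in a cluster poses a dependent competing risks problem [20]. Abbring and van den Berg [1] handle unobserved heterogeneity in event times through mixed proportional hazards. Beyhum et al. [3] use rank invariance and an excluded instrument. Tedesco [19] identifies Archimedean dependence between two competing times from one excluded covariate. For peer effects, Egami and Tchetgen Tchetgen [10] use negative controls, and Clark [9] gives sensitivity bounds.

A separate literature recovers a discrete latent variable from conditionally independent measurements [2, 15], or removes its influence by inverting a matrix of proxy distributions [16, 22]. These methods need variables that measure the confounder, and vaccine trials may record none.

In this paper, we show that the treatments themselves can serve as the measurements, even when they are randomized. A protective vaccine is more strongly over-represented among the uninfected where the force of infection has been high. The treatments of uninfected members therefore become informative about the confounder. Until those members are infected, their treatments have no effect on anyone else. We use these two facts to recover class-specific hazards along an exposure history. Each uninfected bystander doubles the number of classes that can be handled, and this count is exact.

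## 2 Setting

Consider independent clusters of $n\ge2$ subjects who are uninfected at time $0$ and followed until $t^*<\infty$. Subject $m$ has binary treatment $X_m$ and infection time $T_m$. We observe $\mathbf X=(X_1,\dots,X_n)$, baseline covariates $\mathbf L$, and the infection times in $[0,t^*]$. We do not observe who infected whom. Each cluster also has an unobserved class $U\in\{1,\dots,K\}$, with probabilities $\pi_u$. Everything below is conditional on $\mathbf L=\mathbf l$, which we suppress.

A *history* $h=((j_1,w_1),\dots,(j_k,w_k))$ lists distinct subjects in order of infection, with their infection times. Let $S(h)$ be the set of unlisted subjects, $\mathbf x_h$ the treatments of the listed ones, and $h_\tau$ the part of $h$ up to and including time $\tau$.

For $i\in S(h)$, let $T_i(h,\mathbf x)$ be the potential infection time of $i$ when treatments are set to $\mathbf x$, the listed subjects are infected at the listed times, and the others are kept uninfected. We call these $b=n-1-k$ other subjects *bystanders*. Put $Y_i(t;h,\mathbf x)=\mathbb 1\{T_i(h,\mathbf x)<t\}$. Our target is $\mathbb E[Y_i(t;h,\mathbf x)]$ for $0<w_1<\dots<w_k<t\le t^*$. For $n=2$ and $h=((j,w_j))$, this is the target $\mathbb E[Y_i(t;w_j,\mathbf x)]$ of [6].

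### 2.1 Assumptions

**Assumption 1 (Exclusion restriction).** Given $U=u$, the hazard of $T_m(h,\mathbf x)$ at time $\tau$ depends on $h$ only through $h_\tau$. It depends on $\mathbf x$ only through $x_m$ and the treatments of the subjects in $h_\tau$.

In words, another person's treatment matters only once that person is infected. Write $\lambda_m(\tau\mid h_\tau,\mathbf x,u)$ for this hazard, and let

$$s_m(\tau\mid h,\mathbf x,u)=\exp\Big\{-\int_0^\tau\lambda_m(v\mid h_v,\mathbf x,u)\,dv\Big\}.\tag{1}$$

**Assumption 2 (Exchangeability and consistency within classes).** Infections almost surely occur one at a time. Given $U=u$, $\mathbf X=\mathbf x$ and the observed history $h$ before $\tau$, the infection intensity of $m\in S(h)$ is $\lambda_m(\tau\mid h,\mathbf x,u)$.

This is the hazard form of the independence, exchangeability and consistency conditions of [5, 6], but it is required only after conditioning on $U$. All of those independence and exchangeability conditions may fail given $\mathbf L$ alone.

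**Assumption 3 (Treatment assignment).** Given $U=u$, the treatments are independent, with $p_m(a\mid u)=\Pr(X_m=a\mid U=u)\in(0,1)$.

Treatment may thus be confounded by $U$. Any design that is independent of $U$ and gives every allocation positive probability is also covered, after weighting clusters by $2^{-n}/\Pr(\mathbf X=\mathbf x)$.

**Assumption 4 (Positivity).** Each $\pi_u$ is positive. For each order of infection, the hazards are positive and continuous on $0\le w_1\le\dots\le w_k\le\tau\le t^*$.

A *model* is a choice of $(\pi,p,\lambda)$ satisfying these assumptions. Every choice can be realized: give each subject an independent unit exponential threshold, and infect the subject when the cumulative hazard reaches it. A model is *smooth* if its hazards are $C^\infty$ on the sets in Assumption 4.

A quantity is *identified* at a model if every model with at most $K$ classes and the same observed law gives it the same value. In statements about smooth models, the competing models are also smooth.

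We use a concrete version of prevalence [13] to describe typical models. Given a smooth model, add to each hazard $\lambda_m(\tau\mid h,\mathbf x,u)$ a polynomial $c_{m,x_m,u}(\tau)$ of degree $K(n+1)+1$ with positive coefficients. A property holds for *almost every model* if, whatever the starting model, it holds for Lebesgue-almost every choice of coefficients. These perturbations leave $\pi$ and $p$ unchanged, so the notion also applies within randomized trials.

## 3 Identification of potential infection outcomes

Let $P(\tau,h,\mathbf x)$ be the joint density of the event that $\mathbf X=\mathbf x$ and the infections up to $\tau$ are exactly those in $h$. Let $N_m(\tau,h,\mathbf x)$ be the density of the event that, in addition, $m$ is infected at $\tau$. Both are observable. Let $z_u(\tau,h,\mathbf x)$ be the contribution of class $u$ to $P$. For $m\in S(h)$ define the *treatment odds*

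$$r_{mu}(\tau,h)=\frac{p_m(1\mid u)\,s_m(\tau\mid h,x_m=1,\mathbf x_h,u)}{p_m(0\mid u)\,s_m(\tau\mid h,x_m=0,\mathbf x_h,u)} .$$

A preliminary result relates these quantities. Proofs are in the Appendix.

**Lemma 1.** *Under Assumptions 1–4,*

$$P=\sum_u z_u,\qquad N_m=\sum_u\lambda_m(\tau\mid h,\mathbf x,u)\,z_u,\qquad \partial_\tau z_u=-z_u\sum_{m\in S(h)}\lambda_m(\tau\mid h,\mathbf x,u).\tag{2}$$

*Initially $z_u(0,\emptyset,\mathbf x)=\pi_u\prod_mp_m(x_m\mid u)$. When an infection $(m,\tau)$ is appended to $h$, $z_u$ is multiplied by $\lambda_m(\tau\mid h,\mathbf x,u)$. For fixed $(\tau,h,\mathbf x_h)$ there are $\rho_u>0$ such that*

$$z_u(\tau,h,\mathbf x)=\rho_u\prod_{m\in S(h)}r_{mu}^{x_m}.\tag{3}$$

For $A\subseteq S(h)$, let $R_A$ be the $2^{|A|}\times K$ matrix with entries $\prod_{m\in A}r_{mu}^{x_m}$, whose rows are indexed by the treatments of $A$. Fix $m\in S(h)$ and $x_m=a$, and let the treatments of the other uninfected subjects vary. The middle equation of (2) becomes the linear system

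$$\mathbf N_{m,a}=Z_{m,a}\boldsymbol\lambda_{m,a},\qquad Z_{m,a}=R_{S(h)\setminus m}\,\mathrm{diag}(\rho_ur_{mu}^a),\tag{4}$$

where $\boldsymbol\lambda_{m,a}$ collects the $K$ class-specific hazards of $m$. With $b$ bystanders there are $2^b$ equations, but their coefficients are unknown. The main result shows that comparing $2^b$ with $K$ nevertheless decides identification.

**Theorem 1 (Identification of the average exposure-controlled potential infection outcome under unmeasured confounding).** *Suppose Assumptions 1–4 hold with smooth hazards. Fix $i$, $\mathbf x$, $t$, and a history $h$ that contains at least one infection and leaves $b$ bystanders.*

*(a) If $K\le2^b$, then for almost every model the $\pi_u$ and the class-specific hazards along $h$ are identified, up to a common relabeling of the classes. Hence so is*

$$\mathbb E[Y_i(t;h,\mathbf x)]=1-\sum_{u=1}^K\pi_u\exp\Big\{-\int_0^t\lambda_i(\tau\mid h_\tau,\mathbf x,u)\,d\tau\Big\}.\tag{5}$$

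*(b) If $K>2^b$, then for almost every model $\mathbb E[Y_i(t;h,\mathbf x)]$ is not identified, however long the follow-up.*

The proof of (a) first recovers the $z_u$ at one time before any infection. It then carries them along $h$ by solving the differential equation in (2) with $\boldsymbol\lambda_{m,a}=Z_{m,a}^+\mathbf N_{m,a}$, where $+$ denotes the Moore–Penrose inverse. With a single index case we have $b=n-2$. Households of three, four, five and six then tolerate 2, 4, 8 and 16 classes.

Models with special symmetries, such as exchangeable members, can lie in the exceptional set. The next result covers many of them, and needs neither genericity nor smoothness.

**Theorem 2 (Explicit conditions).** *Suppose Assumptions 1–4 hold, $n\ge2K-1$ and $b\ge K-1$. Suppose that for each $\tau\in(0,t]$ and $m\in S(h_\tau)$, the odds $r_{m1}(\tau,h_\tau),\dots,r_{mK}(\tau,h_\tau)$ are distinct. Then the conclusions of Theorem 1(a) hold at this model.*

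For example, let a randomized vaccine multiply its recipient's hazard by $\theta\ne1$. The odds are then distinct whenever the classes differ in the cumulative force of infection.

Transmission is often modeled as a sum of pairwise hazards [14]:

$$\lambda_m(\tau\mid h,\mathbf x,u)=\alpha_m(\tau\mid x_m,u)+\sum_{(j,w)\in h}\gamma_{jm}(\tau,w\mid x_j,x_m,u).\tag{6}$$

With this structure, the target history need not leave any bystanders.

**Corollary 1 (Pairwise transmission).** *Within the smooth models of form (6), if $K\le2^{n-2}$, then for almost every model all of $\pi$, $\alpha$ and $\gamma$ are identified up to a common relabeling. In particular, (5) is identified for every history.*

In a partnership $b=0$, so Theorem 1(b) shows that the theorem of [6] cannot be extended to unrestricted confounding with even two classes. It can be extended if the confounder acts on external infection only. For this result, let treatment take $\ell\ge2$ levels.

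Let $\mathsf P(\tau)$, $\mathsf N_i(\tau)$ and $\mathsf N_j(\tau)$ be the $\ell\times\ell$ matrices whose $(x_i,x_j)$ entries are, given $\mathbf X=\mathbf x$,

$$\Pr(T_i>\tau,T_j>\tau),\qquad p(T_i=\tau,T_j>\tau),\qquad p(T_i>\tau,T_j=\tau).$$

Let $D_{\mathbf x}(t,w)=p(T_i>t,T_j=w\mid\mathbf X=\mathbf x)$.

**Theorem 3 (Partnerships).** *Let $n=2$, and suppose Assumptions 1, 2 and 4 hold. Suppose $\mathbf X$ is independent of $U$ and every allocation has positive probability. Suppose $\gamma_{ji}$ in (6), which may have either sign, does not depend on $u$. If $\mathsf P(\tau)$ has rank $K$ for all $\tau\in(0,t]$, define $\Phi$ for $0<s\le\tau\le t$ by*

$$\partial_\tau\Phi(\tau,s)=-\mathsf N_i(\tau)\mathsf P(\tau)^+\Phi(\tau,s),\qquad\Phi(s,s)=I,$$

*and put $\sigma_{\mathbf x}(t)=\lim_{s\downarrow0}[\Phi(t,s)\mathsf P(s)]_{\mathbf x}$. Then for $0<w<t$,*

$$\mathbb E[Y_i(t;w,\mathbf x)]=1-\sigma_{\mathbf x}(t)\,\frac{D_{\mathbf x}(t,w)}{[\Phi(t,w)\mathsf N_j(w)]_{\mathbf x}},\tag{7}$$

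*and for $w\ge t$, $\mathbb E[Y_i(t;w,\mathbf x)]=1-\sigma_{\mathbf x}(t)$.*

A binary vaccine thus allows two classes with arbitrary external hazards. The transmission dynamics, and the effects of both treatments on them, remain unrestricted.

Population averages follow by integrating (5) or (7) over the distribution of $\mathbf L$.

## 4 Causal estimands

The controlled effects of [5, 6] are contrasts of the outcomes above.

**Definition 1 (Contagion effect).** For two histories, $\mathrm{CE}(t,h,h',\mathbf x)=\mathbb E[Y_i(t;h,\mathbf x)-Y_i(t;h',\mathbf x)]$.

**Definition 2 (Susceptibility and infectiousness effects).** The susceptibility effect is the change in $\mathbb E[Y_i(t;h,\mathbf x)]$ when $x_i$ moves from 0 to 1. The infectiousness effect of a subject $j$ listed in $h$ is the change when $x_j$ moves from 0 to 1.

Each effect is identified whenever Section 3 identifies both of its terms.

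Natural effects replace $h$ by the random history $H(\mathbf x')$ that the other subjects would generate under $\mathbf x'$ if $i$ were kept uninfected. Suppose that, given $U=u$, this history has intensities $\lambda_m(\cdot\mid\cdot,\mathbf x',u)$ and is independent of the potential infection times of $i$ under $\mathbf x$. Then

$$\mathbb E[Y_i(t;H(\mathbf x'),\mathbf x)]=1-\sum_u\pi_u\,\mathbb E[s_i(t\mid H(\mathbf x'),\mathbf x,u)\mid U=u].$$

Corollary 1 identifies the right-hand side. The cross-world independence is needed only within classes.

## 5 Comparison to other identification results

When $K=1$, the conditions of Theorem 2 hold automatically and (2) gives $\lambda_i=N_i/P$. Formula (5) becomes $1-\exp(-\int_0^tN_i/P)$, which is Theorem 1 of [5] and, for $n=2$, Theorem 1 of [6]. Formula (7) also reduces to the latter. Beyond regularity, our Assumption 1 adds one restriction to [5]: it excludes bystanders' treatments after the first infection as well as before it. This restriction is vacuous for partnerships and is not used when $K=1$.

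The methods of [1, 3, 19] allow continuous heterogeneity, so our results do not contain them. They require proportional hazards, rank invariance or an Archimedean copula, none of which is needed here. A partner's vaccination is also not an excluded instrument in the sense of [3], since it may change infectiousness.

The first step of Theorem 2 applies Kruskal's theorem [15] with the grouping device of Allman et al. [2]. No argument based on the table $P(\tau,\emptyset,\cdot)$ at a single time can reach the range of Theorem 1. That table has $2^n$ entries and (3) has $K(n+1)$ parameters, while $2^n/(n+1)<2^{n-2}$ for $n\ge4$. We use the variation of the hazards over time instead, through a dimension count of the kind used for identifiability of differential equations [18].

Theorem 3 is related to proximal identification [16], and especially to Ying's treatment of dependent censoring [22]. Here the two randomized treatments play the part of the proxies, although they are independent of the confounder at baseline.

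## 6 Application: a hypothetical vaccine trial

Consider households of three in which each member is vaccinated independently with probability $1/2$. There are two equally likely classes, with external hazards $\alpha_1=0.1$ and $\alpha_2=1$. The vaccine halves the hazard, and there is no transmission.

An unvaccinated subject's risk at $t=1$ is $1-(e^{-0.1}+e^{-1})/2\approx0.364$ under every exposure history. Applying the $K=1$ formula to unvaccinated households gives the following values.

| Exposure history | Risk from the $K=1$ formula | True risk |
|---|---|---|
| No other member infected | $1-\{(e^{-0.3}+e^{-3})/2\}^{1/3}\approx0.266$ | $0.364$ |
| One member infected at $w\downarrow0$ | $1-\{(e^{-0.2}+10e^{-2})/11\}^{1/2}\approx0.556$ | $0.364$ |

Ignoring the confounder produces a contagion effect of $0.29$ for a disease that is not contagious.

The odds $r_{mu}=e^{\alpha_u\tau/2}$ are distinct for $\tau>0$, so Theorem 2 applies and returns a contagion effect of zero. It continues to apply if we add transmission hazards $2^{-x_m}\gamma_u(\tau,w,x_j)$ with any continuous $\gamma_2\ge\gamma_1\ge0$.

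For partnerships from the same population,

$$\det\mathsf P(\tau)=\tfrac14e^{-2.2\tau}\big(e^{\tau/2}-e^{\tau/20}\big)^2>0,$$

so Theorem 3 applies.

## 7 Discussion

Exposure-controlled infection outcomes can be identified in the presence of unmeasured confounding, without a model for how the confounder changes the hazards. What matters is how many cluster members remain uninfected. This gives a reason to enroll whole households and to vary treatment within them.

The results have limits. The confounder is fixed at baseline and has a known finite number of classes, although its effects may change freely over time. The bound $2^b$ relies on differences between members: if all bystanders have the same odds, their matrix $R_A$ has rank at most $b+1$. Infection times are still required. Finally, we have not studied estimation, which will be difficult when the matrices in (4) are nearly singular.

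## A Proofs

Tildes mark a competing model with the same observed law, and hence the same continuous densities $P$ and $N_m$. By splitting a class if necessary, we may assume that it has exactly $K$ classes. We use four published results.

- **Kruskal's theorem** [15], in a special case. Let $K\ge2$, let $a_1,\dots,a_K$ be linearly independent, and likewise $b_1,\dots,b_K$. Let the $c_u$ be nonzero and pairwise non-proportional. Then $\sum_ua_u\otimes b_u\otimes c_u$ has no other expression as a sum of $K$ rank-one arrays, apart from order.
- **The trisecant lemma** [8, Proposition 2.6]. Let $V\subset\mathbb P^N$ be an irreducible complex projective variety lying in no hyperplane, and let $K\le N-\dim V$. Then the span of $K$ general points of $V$ meets $V$ only in those points.
- **Semialgebraic dimension** [4]. A projection of a semialgebraic set is semialgebraic and has no larger dimension. The dimension of the set is at most that of its projection plus the largest dimension of a fiber.
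- **Parametric transversality** [11]. If a smooth map $(c,\tau)\mapsto F(c,\tau)$ is a submersion, then for almost every $c$ the map $F(c,\cdot)$ is transverse to a given submanifold.

**Proof of Lemma 1.** By Assumptions 2 and 3 and the likelihood of a counting process [7],

$$z_u=\pi_u\prod_{m=1}^np_m(x_m\mid u)\prod_{(j,w)\in h}\lambda_j(w\mid h_{w-},\mathbf x,u)\,s_j(w\mid h_{w-},\mathbf x,u)\prod_{m\in S(h)}s_m(\tau\mid h,\mathbf x,u),\tag{8}$$

where $h_{w-}$ is the part of $h$ preceding $(j,w)$. This gives (2), the initial value and the multiplication rule. By Assumption 1, the treatment of $m\in S(h)$ enters (8) only through $p_ms_m$. This gives (3). ∎

**Lemma 2.** *Fix $h$, $\mathbf x_h$ and an interval $I\subseteq[w_k,t^*]$, with $w_0=0$. Suppose $\tilde z=z$ at some $\tau_1\in I$, and one of the following holds.*

*(i) For each $m\in S(h)$, the matrix $R_{S(h)\setminus m}$ has rank $K$ throughout $I$.*

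*(ii) Both models are smooth, and for each $m\in S(h)$ some $K\times K$ minor of $R_{S(h)\setminus m}$ is nonzero at $\tau_1$ and has only simple zeros in $I$.*

*Then $\tilde z=z$ and $\tilde\lambda=\lambda$ on the closure of $I$.*

*Proof.* Let $y=\tilde z-z$. By (4),

$$Z_{m,a}(\boldsymbol\lambda_{m,a}-\tilde{\boldsymbol\lambda}_{m,a})=(\tilde Z_{m,a}-Z_{m,a})\tilde{\boldsymbol\lambda}_{m,a}.\tag{9}$$

On a compact interval where every $Z_{m,a}$ has rank $K$, this gives $|\tilde\lambda-\lambda|\le C|y|$. Then $|y'|\le C|y|$ by (2). Gronwall's inequality shows that $y$ vanishes on the whole interval if it vanishes at one point. This proves (i), the endpoints following by continuity.

In case (ii) the zeros of the minors are isolated, so it suffices to pass one of them, say $\tau_0$. Suppose $y=0$ on one side of $\tau_0$. Since $y$ is smooth, all its derivatives vanish at $\tau_0$. Cramer's rule applied to (9) gives $|y'|\le C|y|/|\tau-\tau_0|$ near $\tau_0$. On the other side, therefore, $|y|^2|\tau-\tau_0|^{-2C}$ does not increase as $\tau$ moves away from $\tau_0$. It tends to zero at $\tau_0$, so $y=0$ there too. Equality of the hazards follows from (9) and continuity. ∎

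**Lemma 3.** *(a) If $|A|\ge K-1$ and each $m\in A$ has distinct odds, then $R_A$ has rank $K$.*

*(b) If $n\ge2K-1$ and every subject has distinct odds at $(t_0,\emptyset)$, then $\tilde z=z$ at $(t_0,\emptyset)$ after relabeling.*

*Proof.* (a) Fix $u$, and choose distinct subjects $m_v\in A$ for $v\ne u$. The polynomial $\prod_{v\ne u}(\xi_{m_v}-r_{m_vv})$ is multi-affine in $\xi$. It vanishes at the odds vector of every class except $u$. Its coefficients therefore combine the rows of $R_A$ into a nonzero multiple of the $u$th unit vector.

(b) If $K=1$, then $z_1=P$. Otherwise split the subjects into two groups of size $K-1$ and a nonempty third group. By (3), $P=\sum_uz_u$ is a sum of $K$ rank-one three-way arrays. Part (a) and the distinct odds in the third group verify the hypotheses of Kruskal's theorem. ∎

**Proof of Theorem 2.** Choose $t_0\in(0,w_1)$, taking $w_1=t$ if $h$ is empty. Lemma 3(b) gives $\tilde z=z$ at $(t_0,\emptyset)$.

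Along $h$, each uninfected subject has at least $b\ge K-1$ uninfected companions. So Lemmas 3(a) and 2(i) give $\tilde z=z$ and $\tilde\lambda=\lambda$ on $[0,w_1]$ for the empty history. Summing $z_u(0,\emptyset,\mathbf x)$ over $\mathbf x$ gives $\tilde\pi_u=\pi_u$.

By the multiplication rule in Lemma 1, $\tilde z=z$ also holds just after the first infection. Apply Lemma 2(i) again, and repeat for each infection in $h$. Formula (5) is the average of (1) over classes. ∎

**Lemma 4.** *Let $K\le2^{n-2}$ and fix $t_0\in(0,t^*)$. For almost every model, every competing model has $\tilde z=z$ at $(t_0,\emptyset)$ after relabeling.*

*Proof.* Describe $z$ at $(t_0,\emptyset)$ by its $d=K(n+1)$ positive coordinates $(\rho_u,r_{mu})$. Regard the hazards for the empty history as a vector $\lambda\in\mathbb R^q$, where $q=2nK$. Call

$$J=(z,\lambda,\lambda',\dots,\lambda^{(d)})(t_0)$$

the *jet* of the model. It lies in a space of dimension $d+q(d+1)$.

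A polynomial of degree at most $d+1$ is determined by its integral over $[0,t_0]$ and its derivatives of orders $0,\dots,d$ at $t_0$. Also, $(\log\rho,\log r)$ is a surjective affine function of the cumulative hazards. The map from perturbation coefficients to jets is therefore a submersion. It suffices to prove the claim for all jets outside a null set.

If $n\le3$, then $n\ge2K-1$ and Lemma 3(b) applies. Assume $n\ge4$.

*Step 1: a condition on the odds.* Write $R_{-m}$ for $R_A$ with $A=\{1,\dots,n\}\setminus m$. Its columns are points of the Segre variety $(\mathbb P^1)^{n-1}\subset\mathbb P^{2^{n-1}-1}$. For $n\ge4$,

$$K\le2^{n-2}\le(2^{n-1}-1)-(n-1),$$

so the trisecant lemma applies. Positive real odds are Zariski dense. Hence, for $z$ outside a proper algebraic set, the following hold for every $m$:

- the odds $r_{m1},\dots,r_{mK}$ are distinct;
- $R_{-m}$ has rank $K$;
- the only vectors $\bigotimes_{l\ne m}(1,\xi_l)$ in the column space of $R_{-m}$ are its columns.

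Call $z$ *good* if it lies outside this algebraic set.

*Step 2: a dimension count.* Stack the equations (4) as $N=M(z)\lambda$. The matrix $M(z)$ is polynomial in $z$, and its range is the direct sum of two copies of the column space of each $R_{-m}$. For good $z$ it has rank $q$.

By (2) and (3), the time derivatives of $\rho$ and $r$ are polynomials in $(\rho,r,\lambda)$. Differentiating $M(z)\lambda=M(\tilde z)\tilde\lambda$ at $t_0$ gives

$$M(z)\lambda^{(\nu)}-M(\tilde z)\tilde\lambda^{(\nu)}=\psi_\nu,\qquad\nu=0,\dots,d,\tag{10}$$

where $\psi_\nu$ is a polynomial in $z$, $\tilde z$ and the derivatives of $\lambda,\tilde\lambda$ of order below $\nu$.

Let $\mathcal I$ be the semialgebraic set of pairs $(J,\tilde J)$ that satisfy (10), have $z$ good, and have $\operatorname{range}M(\tilde z)\not\subseteq\operatorname{range}M(z)$. On $\mathcal I$ the matrix $[M(z),-M(\tilde z)]$ has $2q$ columns and rank at least $q+1$. Given $z$, $\tilde z$ and the lower derivatives, each equation in (10) thus leaves at most $q-1$ free dimensions. Therefore

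$$\dim\mathcal I\le2d+(q-1)(d+1)=d+q(d+1)-1 .$$

The projection of $\mathcal I$ onto $J$ is a null set.

*Step 3: matching the classes.* Take $J$ outside this projection, with $z$ good. Every competitor then has $\operatorname{range}M(\tilde z)\subseteq\operatorname{range}M(z)$. By Step 1, each column of $\tilde R_{-m}$ is a column of $R_{-m}$.

Apply this to a competing class $v$ with $m=1$ and with $m=2$. The two matching true classes have the same odds for subject 3, so they coincide. Thus the whole odds vector of $v$ is that of a true class.

Finally, the arrays $\bigotimes_m(1,r_{mu})$ are linearly independent, and their coefficients $\rho_u$ in $P$ are positive. Every true class must therefore be matched. The matching is a bijection, and $\tilde\rho=\rho$. ∎

**Lemma 5.** *(a) Consider pairs $(\tau,h)$ with $\tau>0$, a fixed order of infection and fixed $\mathbf x_h$, in which $f$ of the times vary and the rest are fixed. Let $\Sigma$ be a semialgebraic set of odds of codimension greater than $f$. For almost every model, the odds avoid $\Sigma$ at all these pairs.*

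*(b) Let $\Delta$ be a nonzero multi-affine polynomial in the odds, and fix $h$ and $\mathbf x_h$. For almost every model, $\tau\mapsto\Delta(r(\tau,h))$ has only simple zeros at positive times, and is nonzero at any one prescribed positive time.*

*Proof.* By Fubini's theorem, we may fix all perturbation coefficients except the constant terms $c_{mu}$ of the polynomials for untreated subjects. Then $\log r_{mu}=\log r^0_{mu}+\tau c_{mu}$, with $r^0$ smooth in the times.

(a) The exceptional $c$ have the form $\{\log\xi-\log r^0(\tau,h)\}/\tau$ with $\xi\in\Sigma$. They form a smooth image of a set of dimension less than that of $c$, hence a null set.

(b) A multi-affine polynomial has no repeated factor, so $\{\Delta=0,\nabla\Delta=0\}$ has codimension at least 2. By (a), this set is avoided. The rest of $\{\Delta=0\}$ is a smooth hypersurface, and $(c,\tau)\mapsto r$ is a submersion for $\tau>0$. Parametric transversality gives simple zeros. The last claim is (a) with $f=0$. ∎

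**Proof of Theorem 1(a).** Since $b\le n-2$, Lemma 4 applies. Take $t_0=t^*/2$.

Let $h'$ be an initial segment of $h$, and let $m\in S(h')$. The matrix $R_{S(h')\setminus m}$ has at least $2^b\ge K$ rows. These rows are distinct monomials, so any $K\times K$ minor is a nonzero multi-affine polynomial in the odds. Choose one minor for each $(h',m)$. By Lemma 5(b), for almost every model these minors have only simple zeros. They are also nonzero at $t_0$ when $h'=\emptyset$, and at the last infection time of $h'$ otherwise.

Lemma 2(ii) now gives $\tilde z=z$ and $\tilde\lambda=\lambda$ on $[0,t^*]$ for the empty history, and so $\tilde\pi=\pi$. As in the proof of Theorem 2, the multiplication rule and Lemma 2(ii) carry these equalities through each infection in $h$. ∎

**Proof of Theorem 1(b).** We verify two properties of almost every model, and then use them to construct a competitor.

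*Step 1: all later systems (4) have full row rank.* Consider $(\tau,h')$, where $t\le\tau\le t^*$ and $h'$ extends $h$ by $\nu$ infections in $[t,\tau]$, with $0\le\nu\le b$. For $m\in S(h')$, the set $A=S(h')\setminus m$ has $b-\nu$ members.

If $A$ is empty, $R_A$ is a row of ones. Otherwise, its rows are dependent exactly when some nonzero multi-affine polynomial vanishes at all $K$ odds vectors. Such polynomials have $2^{b-\nu}-1$ parameters up to scale, and each odds vector must satisfy one equation. The set of such odds therefore has codimension at least

$$K-2^{b-\nu}+1\ge2^b-2^{b-\nu}+2\ge\nu+2 .$$

Only $\nu+1$ times vary. By Lemma 5(a), for almost every model every $Z_{m,a}$ has full row rank at every such $(\tau,h')$, for all treatments of the newly infected.

By compactness, this remains true for small $\delta>0$ if the times in $h$ move by at most $\delta$ and $t$ is replaced by $t-\delta$. Call this enlarged set of pairs $\mathcal C_\delta$. We take $\delta$ small enough that the moved times stay positive, ordered and below $t-\delta$.

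*Step 2: a direction that changes the target.* Let $Z=Z_{i,x_i}(t,h)$ and $v_u=\pi_us_i(t\mid h,\mathbf x,u)$. By (4), $v$ lies in the row space of $Z$ exactly when the vector with entries $v_u/(\rho_ur_{iu}^{x_i})$ lies in the row space of $R_{S(h)\setminus i}$. The latter is a proper subspace of $\mathbb R^K$, because $K>2^b$.

Let $j=j_k$ be the last subject in $h$. By (8),

$$\frac{v_u}{\rho_ur_{iu}^{x_i}}=\frac{\kappa_u}{\lambda_j(w_k\mid h_{w_k-},\mathbf x,u)\,s_j(w_k\mid h_{w_k-},\mathbf x,u)},$$

where neither $\kappa_u>0$ nor $R_{S(h)\setminus i}$ involves the hazards of $j$. The map from the polynomials $c_{j,x_j,u}$ to this vector is a submersion, since their values at $w_k$ can be varied with their integrals over $[0,w_k]$ held fixed. So for almost every model, $v$ is outside the row space of $Z$. Choose $e$ with $Ze=0$ and $v^\top e\ne0$.

*Step 3: the competitor.* Let $\chi$ be the product of two smooth nonnegative functions. The first is a function of $\tau$ with integral 1 and compact support in $(t-\delta,t)$. The second is a function of the $k$ infection times, equal to 1 at those of $h$, with compact support within distance less than $\delta$ of them.

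Keep $\pi$ and $p$, and keep all hazards outside $\mathcal C_\delta$ or with treatments of $j_1,\dots,j_k$ other than $\mathbf x_h$. For the remaining hazards, set

$$\tilde{\boldsymbol\lambda}_{m,a}=\boldsymbol\lambda_{m,a}+\tilde Z_{m,a}^+(Z_{m,a}-\tilde Z_{m,a})\boldsymbol\lambda_{m,a}+\varepsilon\,\chi\,(I-\tilde Z_{m,a}^+\tilde Z_{m,a})\,e .\tag{11}$$

The last term is included only for $(m,a)=(i,x_i)$ and histories with exactly $k$ infections. Here $\tilde z$ solves the differential equation in (2) with hazards (11). It starts from $z$ at time $t-\delta$, and follows the multiplication rule at each later infection.

For $\varepsilon=0$ the solution is $\tilde z=z$. There are finitely many orders of infection, and the times range over compact sets. By smooth dependence of solutions on parameters, the construction is defined for all small $|\varepsilon|$, and it gives positive smooth hazards and matrices $\tilde Z_{m,a}$ of full row rank. It agrees with the original model until $\chi$ has acted, so the hazards join smoothly. Assumption 1 holds because (11) depends only on $x_m=a$ and the treatments of infected subjects.

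Full row rank gives $\tilde Z_{m,a}\tilde Z_{m,a}^+=I$. Multiplying (11) by $\tilde Z_{m,a}$ then yields $\tilde{\mathbf N}_{m,a}=\mathbf N_{m,a}$. The law of $\mathbf X$ is unchanged, $\partial_\tau P=-\sum_mN_m$, and after each infection $P$ starts from the corresponding $N_m$. Hence the entire observed law is unchanged.

*Step 4: the target moves.* Differentiate at $\varepsilon=0$ along $h$. On $[t-\delta,t]$, the derivative $\partial_\varepsilon\tilde z$ starts at zero and solves a linear equation. Its coefficients and the integral of its forcing term are bounded uniformly in $\delta$, so $\partial_\varepsilon\tilde z$ is too. On the same interval, $(I-Z_{i,x_i}^+Z_{i,x_i})e=e+O(\delta)$. By (11),

$$\int_{t-\delta}^t\partial_\varepsilon\tilde{\boldsymbol\lambda}_{i,x_i}\,d\tau=e+O(\delta).$$

The derivative of (5) with respect to $\varepsilon$ is therefore $v^\top e+O(\delta)$, which is nonzero for small $\delta$. The target takes a whole interval of values over models with the same observed law. ∎

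**Proof of Corollary 1.** The polynomial perturbations preserve the form (6). The proof of Theorem 1(a) identifies $\pi$ and $\alpha$ on $[0,t^*]$ and fixes one labeling of the classes.

Continue that proof along each history $((j,w))$ with rational $w\in(0,t^*)$, for both values of $x_j$. Each has $n-2$ bystanders, and there are countably many of them. So for almost every model all the differences

$$\gamma_{jm}(\tau,w\mid x_j,x_m,u)=\lambda_m(\tau\mid((j,w)),\mathbf x,u)-\alpha_m(\tau\mid x_m,u)$$

are identified. Continuity extends this to every $w$. ∎

**Proof of Theorem 3.** Let $\mathsf S_m(\tau)$ be the $\ell\times K$ matrix with entries $s_m(\tau\mid\emptyset,x_m,u)$, and let $\Pi=\mathrm{diag}(\pi)$. Then

$$\mathsf P=\mathsf S_i\Pi\mathsf S_j^\top,\qquad\mathsf N_i=-\mathsf S_i'\Pi\mathsf S_j^\top,\qquad\mathsf N_j=-\mathsf S_i\Pi(\mathsf S_j')^\top .$$

Since $\mathsf P$ has rank $K$, both $\mathsf S_i$ and $\mathsf S_j$ have full column rank. Thus $\mathsf P^+=(\mathsf S_j^\top)^+\Pi^{-1}\mathsf S_i^+$, which is continuous on $(0,t]$, and $-\mathsf N_i\mathsf P^+\mathsf S_i=\mathsf S_i'$. Uniqueness for linear differential equations gives $\Phi(t,s)\mathsf S_i(s)=\mathsf S_i(t)$. Consequently

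$$\Phi(t,s)\mathsf P(s)=\mathsf S_i(t)\Pi\mathsf S_j(s)^\top,\qquad\Phi(t,w)\mathsf N_j(w)=-\mathsf S_i(t)\Pi\mathsf S_j'(w)^\top .$$

Letting $s\downarrow0$ in the first identity gives $\sigma_{\mathbf x}(t)=\sum_u\pi_us_i(t\mid\emptyset,x_i,u)$. This proves the case $w\ge t$.

For $w<t$, put $G=\exp\{-\int_w^t\gamma_{ji}(\tau,w\mid x_j,x_i)\,d\tau\}$, which does not depend on $u$. By (1), $1-\mathbb E[Y_i(t;w,\mathbf x)]=\sigma_{\mathbf x}(t)\,G$. By the likelihood (8), conditional on $\mathbf X=\mathbf x$, and the second identity, $D_{\mathbf x}(t,w)=G\,[\Phi(t,w)\mathsf N_j(w)]_{\mathbf x}$. The bracket is positive by Assumption 4, and eliminating $G$ gives (7). ∎
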